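# Convergence to common solutions for amenable nonexpansive semigroups in Banach spaces with a uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (Fixed Point Theory Appl. 2012:185, 2012) proved strong convergence in Hilbert spaces of a viscosity scheme built from a left strong regular sequence of means of a nonexpansive semigroup. The Banach space theorems for such means that are known to us need a uniformly convex space or a compact domain. We dispense with both when the norm is uniformly Gâteaux differentiable. We assume that the means act on a function space containing the squared distances along orbits, and that every nonempty closed convex invariant set contains a common fixed point. The second assumption is necessary for convergence from every anchor. Once a common fixed point exists, it is automatic in uniformly smooth spaces and in reflexive strictly convex spaces. For the semigroup alone, no other geometric condition is needed. In reflexive spaces further mappings may be inserted, under a strong quasi-nonexpansiveness condition or under strict convexity and an invariance condition. In Hilbert spaces, for projection step sizes bounded away from the ends of their interval, we obtain Kim's theorem without its invariance hypothesis and without any condition on differences of consecutive means or parameters.

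**MSC:** 43A07; 47H09; 47H10; 47H20; 47J25

**Keywords:** amenable semigroup; mean; viscosity approximation; uniformly smooth Banach space; sunny nonexpansive retraction; mixed equilibrium problem

## 1 Introduction

Let $D$ be a nonempty closed convex subset of a real Banach space $E$. A mapping is *nonexpansive* if it is 1-Lipschitz. We write $F(T)$ for the fixed point set of a mapping $T$, and $F(\mathcal T)$ for the common fixed point set of a family $\mathcal T$. Given a semigroup $\Im=\{T_t:t\in S\}$ of nonexpansive self-mappings of $D$, we seek a point of $F(\Im)$ that may have to satisfy further constraints. The algorithms use averages $T_{\mu_n}x=\int T_tx\,d\mu_n(t)$, where the means $\mu_n$ are asymptotically left invariant in norm.

In 2000, Moudafi [1] replaced the fixed anchor of Halpern's iteration [2] by a contraction $f$. In 2006, Marino and Xu [3] added a strongly positive linear operator $A$. For semigroups, the basic scheme of this kind is

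$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)T_{\mu_n}x_n. \tag{1.1}$$

For constant $f$ and $\beta_n=0$, Shioji and Takahashi [4] obtained its convergence in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

In 2007, Lau, Miyake and Takahashi [5] treated compact convex sets in smooth, strictly convex spaces. In 2008, Saeidi [6] proved convergence of (1.1) on compact convex sets in arbitrary smooth spaces; see also Piri and Kumam [7]. The papers [4, 6, 7] allow certain Lipschitzian semigroups, which we do not consider. Soori [8] worked without compactness, but again in uniformly convex spaces.

In 2012, Kim [9] combined the semigroup with three other problems on a closed convex subset $C$ of a Hilbert space. His scheme is

$$\begin{cases}\theta(z_n,x)+\varphi(x)-\varphi(z_n)+\frac1{r_n}\langle K'(z_n)-K'(x_n),\eta(x,z_n)\rangle\ge0,\quad \forall x\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nT_{\mu_n}W_nP_C(I-\delta_nB)z_n,\\ x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_{\mu_n}W_ny_n,\end{cases} \tag{1.2}$$

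where $W_n$ is the $W$-mapping of nonexpansive mappings $T_1,T_2,\dots$. The limit lies in $F(\Im)$, in $\bigcap_iF(T_i)$, in the solution set $\Omega$ of a mixed equilibrium problem, and in the solution set $VI(C,B)$ of a variational inequality. Kim assumes that $T_i(F(\Im)\cap\Omega)\subset F(\Im)$, and that the consecutive differences of $\mu_n$, $\gamma_n$, $\delta_n$ and $r_n$ tend to zero. In Hilbert spaces such difference conditions can often be avoided by the method of Maingé [10]. See Aoyama and Kohsaka [11] and, for a scheme with $W$-mappings but no semigroup, Sulaver [12].

The geometric restrictions are harder to remove. The proof in [9], like the usual proofs on noncompact domains, uses Bruck's results [13] to show that

$$\|T_sT_{\mu_n}x-T_{\mu_n}x\|\to0\quad\text{uniformly on bounded sets.} \tag{1.3}$$

In a uniformly smooth space, (1.3) can fail even at a single point (Example 3.1). Yet for one mapping, uniform smoothness has been the standard setting since Reich's theorem [14].

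In this paper we close this gap. We study the scheme

$$\begin{cases}x_1\in D,\\ y_n=(1-\gamma_n)x_n+\gamma_nT_{\mu_n}W_nG_nx_n,\\ x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_{\mu_n}W_ny_n,\end{cases} \tag{1.4}$$

with nonexpansive $W_n$ and $G_n$, which contains (1.1) and (1.2). Suppose that $F(\Im)\neq\emptyset$ and that the means act on a space containing the functions $t\mapsto\|T_tx-y\|^2$. Under the usual conditions on $\alpha_n$ and $\beta_n$, Theorem 3.1 gives convergence of (1.1) in every uniformly smooth space, and in every reflexive strictly convex space with a uniformly Gâteaux differentiable norm. It also covers the full scheme under either of two conditions on $W_n$ and $G_n$.

The proof does not use (1.3). It compares two convex functions, one built from the iterates and one from the orbits that are being averaged. The semigroup does not increase the second function, and the first touches the second from below. By smoothness the two have the same derivative at the points of contact, and this turns out to be enough.

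## 2 Preliminaries

Throughout, the norm of $E$ is uniformly Gâteaux differentiable and $J:E\to E^*$ is the normalized duality mapping. Thus $Ja$ is the derivative of $\frac12\|\cdot\|^2$ at $a$, and $J$ is norm-to-weak\* uniformly continuous on bounded sets. Hence, for each $v\in E$ and each bounded set of vectors $a$, there is a function $\omega$ with $\omega(\tau)\to0$ as $\tau\downarrow0$ such that

$$0\le\tfrac12\|a+\tau v\|^2-\tfrac12\|a\|^2-\tau\langle v,Ja\rangle\le|\tau|\,\omega(|\tau|). \tag{2.1}$$

A *type* is a function $\Phi(z)=\frac12 m_\iota\|a_\iota-z\|^2$ on $E$, where $\{a_\iota\}$ is a bounded family and $m$ is a positive linear functional on the bounded functions of $\iota$. Types are convex, and Lipschitz on bounded sets.

**Lemma 2.1**

(1) *A type is Gâteaux differentiable, with $\Phi'(z;v)=m_\iota\langle v,J(z-a_\iota)\rangle$.*

(2) *If two types satisfy $\Phi\le\Psi$ on $E$ and $\Phi(q)=\Psi(q)$, then $\Phi'(q;\cdot)=\Psi'(q;\cdot)$.*

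(3) *If $\|a_n\|\to\rho$, $\|b_n\|\to\rho$ and $\langle a_n,Jb_n\rangle\to\rho^2$, then $\langle v,Ja_n-Jb_n\rangle\to0$ for every $v\in E$.*

*Proof* For (1), apply $m$ to (2.1). For (2), note that $\Psi-\Phi$ has a minimum at $q$. For (3), let $\tau>0$. By (2.1),

$$\langle a_n+\tau v,Jb_n\rangle\le\tfrac12\|a_n+\tau v\|^2+\tfrac12\|b_n\|^2\le\tfrac12\|a_n\|^2+\tfrac12\|b_n\|^2+\tau\langle v,Ja_n\rangle+\tau\omega(\tau).$$

So $\limsup_n\langle v,Jb_n-Ja_n\rangle\le\omega(\tau)$. Let $\tau\downarrow0$, and then replace $v$ by $-v$. □

Let $\mathcal T$ be a family of nonexpansive self-mappings of $D$. We say that $\mathcal T$ has *property* (H) if every nonempty closed convex $\mathcal T$-invariant subset of $D$ meets $F(\mathcal T)$. Let $\mathcal L(\mathcal T)$ be the set of convex functions $g:D\to[0,\infty)$ that are Lipschitz on bounded sets and satisfy $g\circ T\le g$ for all $T\in\mathcal T$. It contains $\|\cdot-q\|$ and $\frac12\|\cdot-q\|^2$ for each $q\in F(\mathcal T)$.

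The next lemma produces the sunny nonexpansive retraction onto $F(\mathcal T)$, together with the inequality (2.2) that we need. Retractions that respect all invariant convex sets go back to Bruck [15], and the minimization of a type is the method used by Takahashi and Ueda [16]. Ekeland's principle [17] takes the place of weak compactness.

**Lemma 2.2** *If $\mathcal T$ has property* (H), *there is a nonexpansive retraction $Q$ of $D$ onto $F(\mathcal T)$ such that*

$$g(Qu)\le g\big(Qu+\sigma(u-Qu)\big),\quad \forall u\in D,\ \sigma\in[0,1],\ g\in\mathcal L(\mathcal T). \tag{2.2}$$

*In particular, $\langle u-Qu,J(q-Qu)\rangle\le0$ for all $q\in F(\mathcal T)$.*

*Proof* Write $F=F(\mathcal T)$ and $\mathcal L=\mathcal L(\mathcal T)$. For $z\in D$, the set $\{y\in D:g(y)\le g(z)\text{ for all }g\in\mathcal L\}$ contains $z$ and is closed, convex and invariant. Choose a point $\pi(z)\in F$ in it.

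Fix $u\in D$ and $q_1\in F$, and define

$$z_k=\frac{u+kq_k}{k+1},\qquad q_{k+1}=\pi(z_k).$$

By induction, both sequences stay within distance $\|u-q_1\|$ of $q_1$. Moreover $q_k=z_k-\frac1k(u-z_k)$. For $g\in\mathcal L$ and $\sigma\in(0,1]$, convexity along the line through $z_k$ and $u$ gives

$$g(q_{k+1})-g(q_k)\le g(z_k)-g(q_k)\le\frac{g(z_k+\sigma(u-z_k))-g(z_k)}{k\sigma}. \tag{2.3}$$

Let $m$ be a weak\* cluster point of the logarithmic averages $(a_k)\mapsto(\sum_{k\le N}\frac1k)^{-1}\sum_{k\le N}\frac{a_k}k$. It is a mean on $\ell^\infty$ that vanishes on null sequences. Summing (2.3) over $k$, we get

$$m_k\big[g(z_k+\sigma(u-z_k))-g(z_k)\big]\ge0. \tag{2.4}$$

Next take $g=\frac12\|\cdot-q\|^2$ with $q\in F$, let $\sigma\downarrow0$ in (2.3), and then sum. This gives $m_k\langle u-z_k,J(z_k-q)\rangle\ge0$. In terms of the type $\Phi(z)=\frac12m_k\|z_k-z\|^2$, it reads

$$2\Phi(q)\le-\Phi'(q;u-q),\quad\forall q\in F. \tag{2.5}$$

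Since $z_k-q_k\to0$ and $q_k\in F$, we have $\Phi\in\mathcal L$. Let $\varepsilon>0$. Ekeland's principle on the complete metric space $F$ gives $p_\varepsilon\in F$ with $\Phi(p_\varepsilon)\le\Phi(q_1)$ that minimizes $g_\varepsilon=\Phi+\varepsilon\|\cdot-p_\varepsilon\|$ over $F$. Since $g_\varepsilon\in\mathcal L$, we have $g_\varepsilon(z)\ge g_\varepsilon(\pi(z))\ge g_\varepsilon(p_\varepsilon)$ for all $z\in D$. Therefore $\Phi'(p_\varepsilon;u-p_\varepsilon)\ge-\varepsilon\|u-p_\varepsilon\|$, and (2.5) yields

$$2\Phi(p_\varepsilon)\le\varepsilon\|u-p_\varepsilon\|.$$

The points $p_\varepsilon$ are bounded because $\Phi$ is coercive, so $\Phi(p_\varepsilon)\to0$ as $\varepsilon\downarrow0$. As $\|p_\varepsilon-p_{\varepsilon'}\|^2\le4\Phi(p_\varepsilon)+4\Phi(p_{\varepsilon'})$, they converge to a point $Qu\in F$ with $\Phi(Qu)=0$. Thus $m_k\|z_k-Qu\|=0$, and (2.4) becomes (2.2).

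The last assertion follows from (2.2) with $g=\frac12\|\cdot-q\|^2$. It implies $Qq=q$ for $q\in F$, and $\|Qu-Qu'\|^2\le\langle u-u',J(Qu-Qu')\rangle$ for $u,u'\in D$. So $Q$ is a nonexpansive retraction. □

Now let $S$ be a semigroup, and let $\Im=\{T_t:t\in S\}$ consist of nonexpansive self-mappings of $D$ with $T_{st}=T_sT_t$ and $F(\Im)\ne\emptyset$. All orbits are then bounded. For $g\in\ell^\infty(S)$ put $(l_sg)(t)=g(st)$. Let $X$ be a subspace of $\ell^\infty(S)$ that is invariant under every $l_s$ and contains the constants and all functions $t\mapsto\langle T_tx,x^*\rangle$ with $x\in D$, $x^*\in E^*$. We call $X$ *stable* if it also contains $t\mapsto\|T_tx-y\|^2$ for all $x,y\in D$ (compare [6]). The space $\ell^\infty(S)$ is always stable.

A *mean* is an element $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. We fix a *left strong regular* sequence $\{\mu_n\}$ of means, that is,

$$\|l_s^*\mu_n-\mu_n\|_{X^*}\to0,\quad\forall s\in S.$$

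By the Hahn–Banach theorem we extend each mean to a mean on $\ell^\infty(S)$, written as an integral. No regularity is required of the extensions.

The average $T_{\mu_n}x$ is defined by $\langle T_{\mu_n}x,x^*\rangle=\int\langle T_tx,x^*\rangle\,d\mu_n(t)$. We assume that it exists in $E$. This is automatic if $E$ is reflexive, or if the average is a finite sum or a Bochner integral. By separation, $T_{\mu_n}x\in\overline{\rm co}\{T_tx:t\in S\}$. The mapping $T_{\mu_n}$ is nonexpansive and fixes each point of $F(\Im)$. Integrating the inequality $\langle T_tx-z,j\rangle\le\frac12\|T_tx-z\|^2+\frac12\|j\|^2$ with $j=J(T_{\mu_n}x-z)$ gives

$$\|T_{\mu_n}x-z\|^2\le\int\|T_tx-z\|^2\,d\mu_n(t),\quad\forall z\in E. \tag{2.6}$$

Recall that $E$ has *normal structure* if every bounded closed convex set $Z$ with more than one point contains a point $z$ with $\sup_{y\in Z}\|z-y\|<\operatorname{diam}Z$. Uniformly smooth spaces are reflexive and have normal structure [18]. Part (2) of the next lemma is a version for means of a theorem of Lim [19].

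**Lemma 2.3** *Let $E$ be reflexive.*

(1) *If $E$ is strictly convex, every family $\mathcal T$ of nonexpansive self-mappings of $D$ with $F(\mathcal T)\neq\emptyset$ has property* (H).

(2) *If $E$ has normal structure and $X$ is stable, then $\Im$ has property* (H).

*Proof* (1) In a nonempty closed convex invariant set, the unique point nearest to a given common fixed point is itself a common fixed point.

(2) Intersect the given set with a large ball centered in $F(\Im)$. By weak compactness and Zorn's lemma, it suffices to show that a minimal nonempty bounded closed convex invariant set $Z$ is a singleton.

A weak\* cluster point $\mu$ of $\{\mu_n\}$ is left invariant on $X$. Fix $x\in Z$ and put $g(z)=\int\|T_tx-z\|^2d\mu(t)$. Stability gives $g\circ T_s\le g$. So the minimizers of $g$ in $Z$ form a nonempty closed convex invariant set, and $g$ is constant on $Z$. For $z,z'\in Z$ it follows that

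$$\tfrac14\int\big(\|T_tx-z\|-\|T_tx-z'\|\big)^2d\mu(t)\le\tfrac12g(z)+\tfrac12g(z')-g\big(\tfrac{z+z'}2\big)=0.$$

Hence finitely many of these differences can be made arbitrarily small by a single $t$. Consequently there are an ultrafilter on $S$ and a number $r\ge0$ such that $\|T_tx-z\|\to r$ along the ultrafilter for every $z\in Z$. The convergence is uniform on compact subsets of $Z$. If $r=0$, then $Z$ is a singleton.

Suppose $r>0$. Start with any $a_1\in Z$, and assume that $Z_k={\rm co}\{a_1,\dots,a_k\}$ has diameter $d<r$. Put $\varepsilon=1/(k+1)$ and take $0<\delta<\varepsilon\min\{1,r-d\}$. Choose $z\in Z$ with $|\|z-a\|-r|<\delta$ for all $a\in Z_k$, and set $a_{k+1}=(1-\varepsilon)z+\varepsilon a_1$. For $a\in Z_k$,

$$r-\varepsilon(1+\operatorname{diam}Z)\le\|a_{k+1}-a\|\le(1-\varepsilon)(r+\delta)+\varepsilon d<r.$$

Thus the construction continues. The set $\overline{\rm co}\{a_k:k\ge1\}$ has diameter $r$, and $\|a_k-a\|\to r$ for each of its points $a$. This contradicts normal structure. □

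We turn to the auxiliary mappings. Let $G$ and $G_n$ be nonexpansive mappings from a subset of $E$ into $E$. We call $G$ *attracting* if $\|Gx-q\|<\|x-q\|$ whenever $q\in F(G)$ and $x\notin F(G)$.

**Definition 2.1** The sequence $\{G_n\}$ satisfies *condition* (SN) *with respect to* $G$ if $F(G)\subset F(G_n)$ for all $n$ and the following holds. Whenever $q\in F(G)$, $\{\xi_n\}$ is bounded, and $\|\xi_n-q\|-\|G_n\xi_n-q\|\to0$ along an infinite set of indices, then $\xi_n-G_n\xi_n\to0$ and $\xi_n-G\xi_n\to0$ along that set.

This combines a sequential form of the strong nonexpansiveness of Bruck and Reich [20], required only at fixed points, with the NST-condition of [21]. The examples in the next lemma are of a standard kind.

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of a closed convex set with a common fixed point, and let $0<\lambda_i\le b<1$. The *$W$-mapping* is $W_n=U_{n,1}$, where

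$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n).$$

In a strictly convex space, each $U_{n,k}$ converges pointwise as $n\to\infty$, and $W=\lim_nW_n$ satisfies $F(W)=\bigcap_iF(T_i)$ [22]. For an $m$-accretive operator $M$ we write $R^M_r=(I+rM)^{-1}$.

**Lemma 2.4** *Let $E$ be strictly convex.*

(1) *The mapping $W$ is attracting. If $E$ is uniformly convex, $\{W_n\}$ satisfies* (SN) *with respect to $W$.*

(2) *Let $M$ be $m$-accretive, let $B$ map a subset of $E$ into $E$ with $I-\kappa B$ nonexpansive for some $\kappa>0$, and let $(M+B)^{-1}0\ne\emptyset$. Put $G^{(r)}=R^M_r(I-rB)$. Let $r$ and all $r_n$ lie in a compact subset of $(0,\kappa)$; if $B=0$, a positive lower bound suffices. Then $G^{(r)}$ is nonexpansive and attracting, with fixed point set $(M+B)^{-1}0$. If $r_n\to r$, then $G^{(r_n)}\to G^{(r)}$ pointwise. If $E$ is uniformly convex, $\{G^{(r_n)}\}$ satisfies* (SN) *with respect to $G^{(r)}$, whether or not $\{r_n\}$ converges.*

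(3) *If $G$ and $G'$ are attracting and have a common fixed point, then $GG'$ is attracting and $F(GG')=F(G)\cap F(G')$. If also $\{G_n\}$ and $\{G_n'\}$ satisfy* (SN) *with respect to $G$ and $G'$, then $\{G_nG'_n\}$ satisfies it with respect to $GG'$. Here the compositions are assumed to be defined.*

*Proof* We use the following property of uniformly convex spaces. If $\{a_n\}$ is bounded, $\|b_n\|\le\|a_n\|$, and $\{t_n\}$ lies in a compact subset of $(0,1)$, then

$$\|a_n\|-\|(1-t_n)a_n+t_nb_n\|\to0\quad\Longrightarrow\quad a_n-b_n\to0. \tag{2.7}$$

For constant sequences, (2.7) needs only strict convexity. The assertions in (1) and (2) that a mapping is attracting follow by running the arguments below with constant sequences. Let $\xi_n$ and $q$ be as in Definition 2.1.

(1) Both $W_n$ and $W$ have the form $(1-\lambda_1)I+\lambda_1U$, with $U$ nonexpansive and $Uq=q$. So (2.7) gives $\xi_n-W_n\xi_n\to0$. Since $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-q\|$, we have $W_n\to W$ uniformly on bounded sets. Hence $\xi_n-W\xi_n\to0$.

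(2) Nonexpansiveness and the description of the fixed points are immediate. Put $z_n=G^{(r_n)}\xi_n$ and $a_n=(I-r_nB)\xi_n-(I-r_nB)q$. Then $\|z_n-q\|\le\|a_n\|\le\|\xi_n-q\|$.

The mapping $I-r_nB$ is a convex combination of $I$ and $I-\kappa B$ with weight $r_n/\kappa$. Hence (2.7) gives $a_n-(\xi_n-q)\to0$; this is trivial if $B=0$. Accretivity gives $\|z_n-q\|\le\frac12\|a_n+(z_n-q)\|$, so (2.7) also gives $a_n-(z_n-q)\to0$. Thus $\xi_n-z_n\to0$.

For arbitrary $\xi_n$ we have $z_n=R_r^M\big(z_n+\frac r{r_n}(\xi_n-z_n)-rB\xi_n\big)$, and therefore

$$\|z_n-G^{(r)}\xi_n\|\le|1-r/r_n|\,\|\xi_n-z_n\|.$$

This completes the proof of (SN), and it also proves the pointwise convergence.

(3) Let $q\in F(G)\cap F(G')$. If $\|GG'x-q\|=\|x-q\|$, then first $G'x=x$ and next $Gx=x$. This proves the first two claims. For (SN), the decrease of the distance to $q$ is a sum of two nonnegative decreases, and both tend to zero. Thus $\xi_n'=G_n'\xi_n$ and $G'\xi_n$ are $\xi_n+o(1)$, while $G_n\xi'_n$ and $G\xi_n'$ are $\xi_n'+o(1)$. Finally, $\|GG'\xi_n-G\xi_n'\|\le\|G'\xi_n-\xi'_n\|\to0$. □

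## 3 Main result: strong convergence theorems

We state the theorem for the scheme (1.4), prove it through five lemmas, and then specialize it.

**Theorem 3.1** *Let $D$ be a nonempty closed convex subset of a Banach space $E$ with a uniformly Gâteaux differentiable norm. Let $\Im$, $X$ and the left strong regular sequence $\{\mu_n\}$ be as in Section 2. Let $W_n,G_n,W,G$ be nonexpansive self-mappings of $D$ such that $W$ and $G$ are attracting, $F(W)\subset F(W_n)$, $F(G)\subset F(G_n)$, and*

$$\mathcal F=F(\Im)\cap F(W)\cap F(G)\ne\emptyset.$$

*Let $f:D\to D$ be $\alpha$-Lipschitz, let $A$ be a bounded linear operator on $E$ with $\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. If $D\ne E$, let $A=I$ and $\gamma=\bar\gamma=1$. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\alpha_n+\beta_n\le1$. Assume that:*

(C1) *$\Im$ has property* (H);

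(C2) *$X$ is stable, or $E$ is uniformly convex;*

(C3) *$\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\limsup_n\beta_n<1$;*

(C4) *one of the following holds:*

- (a) *$W_n=G_n=W=G=I$;*
- (b) *$E$ is reflexive, $\liminf_n\beta_n>0$, $\liminf_n\gamma_n>0$, and $\{W_n\}$ and $\{G_n\}$ satisfy* (SN) *with respect to $W$ and $G$;*
- (c) *$E$ is reflexive and strictly convex, $\liminf_n\beta_n>0$, $\gamma_n\to\gamma_*>0$, $W_n\to W$ and $G_n\to G$ pointwise, and $W$ and $G$ map $F(\Im)$ into itself.*

*Then, for every $x_1\in D$, the sequences $\{x_n\}$ and $\{y_n\}$ defined by* (1.4) *converge strongly to the unique $p\in\mathcal F$ such that*

$$\langle(\gamma f-A)p,J(q-p)\rangle\le0,\quad\forall q\in\mathcal F. \tag{3.1}$$

The hypotheses of the theorem are in force in Lemmas 3.1–3.5. Let $Q_0$ be the retraction onto $F(\Im)$ that Lemma 2.2 assigns to $\Im$. In case (c), put $V=W((1-\gamma_*)I+\gamma_*WG)$. Define

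$$\mathcal T=\Im\ \text{ in case (a)},\qquad\mathcal T=\{Q_0,W,G\}\ \text{ in case (b)},\qquad\mathcal T=\{VQ_0\}\ \text{ in case (c)}.$$

**Lemma 3.1** *$F(\mathcal T)=\mathcal F$, and $\mathcal T$ has property* (H).

*Proof* Case (a) is (C1). For the other cases fix $q\in\mathcal F$.

In case (b), clearly $F(\mathcal T)=\mathcal F$. Let $Z$ be nonempty, closed, convex and $\mathcal T$-invariant. By reflexivity, $Z$ has a point $z$ nearest to $q$, and then $Q_0z$ is also a nearest point. Since $W$ and $G$ are attracting and preserve $Z$, they fix $Q_0z$. So $Q_0z\in Z\cap\mathcal F$.

In case (c), $F(\Im)$ is convex by strict convexity, so $V$ maps it into itself. If $VQ_0z=z$, then $z\in F(\Im)$ and $Vz=z$. Hence

$$\|z-q\|\le(1-\gamma_*)\|z-q\|+\gamma_*\|WGz-q\|,$$

which forces $Gz=z$ and $Wz=z$. Thus $F(\mathcal T)=\mathcal F$, and Lemma 2.3(1) gives (H). □

**Lemma 3.2** *Problem* (3.1) *has a unique solution $p\in\mathcal F$. With $h=\gamma f(p)-Ap$, every type $\Phi\in\mathcal L(\mathcal T)$ satisfies*

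$$\Phi'(p;h)\ge0. \tag{3.2}$$

*Proof* For $\tau\ge0$ we have $\|(I+\tau A)z\|\ge(1+\tau\bar\gamma)\|z\|$. Taking $z=(I-\tau A)x$ gives $\|I-\tau A\|\le(1+\tau^2\|A\|^2)/(1+\tau\bar\gamma)$. Fix $\gamma'\in(\gamma\alpha,\bar\gamma)$. There is then $\tau_0\in(0,1]$ such that

$$\|I-\tau A\|\le1-\tau\gamma',\quad 0\le\tau\le\tau_0. \tag{3.3}$$

Let $Q$ be the retraction that Lemma 2.2 assigns to $\mathcal T$. By (3.3), $Q(I+\tau_0(\gamma f-A))$ is a contraction of $D$ into itself. Its fixed point satisfies $p=Q(p+\tau_0h)$, so Lemma 2.2 gives (3.1) and (3.2). If $p'$ also solves (3.1), adding the two inequalities gives $(\bar\gamma-\gamma\alpha)\|p-p'\|^2\le0$. □

From now on we write

$$c=\gamma'-\gamma\alpha,\qquad v_n=W_ny_n,\qquad w_n=T_{\mu_n}v_n,\qquad d_n=\langle h,J(x_n-p)\rangle.$$

Since $W_n$, $G_n$ and $T_{\mu_n}$ fix $p$,

$$\|w_n-p\|\le\|v_n-p\|\le\|y_n-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n\|W_nG_nx_n-p\|\le\|x_n-p\|. \tag{3.4}$$

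**Lemma 3.3** *The sequence $\{x_n\}$ is bounded, and*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)w_n+o(1). \tag{3.5}$$

*Moreover, for all large $n$,*

$$\|x_{n+1}-p\|^2\le(1-c\alpha_n)\|x_n-p\|^2+2\alpha_nd_{n+1}. \tag{3.6}$$

*Proof* We have $x_{n+1}-p=e_n+\alpha_nh$, where

$$e_n=\beta_n(x_n-p)+((1-\beta_n)I-\alpha_nA)(w_n-p)+\alpha_n\gamma(f(W_nx_n)-f(p)).$$

For large $n$, (C3) gives $\alpha_n\le\tau_0(1-\beta_n)$ and $c\alpha_n<1$. Then (3.3) and (3.4) give $\|e_n\|\le(1-c\alpha_n)\|x_n-p\|$. It follows that $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|h\|/c\}$, so $\{x_n\}$ is bounded. Now (3.5) follows from $\alpha_n\to0$, and (3.6) follows from $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$. □

Put $\rho=\limsup_n\|x_n-p\|$. We must show that $\rho=0$, and in the next two lemmas we suppose that $\rho>0$. Call an infinite set $\Lambda\subset\mathbb N$ *critical* if $\|x_{n+1}-p\|\to\rho$ along $\Lambda$. The idea of examining indices at which the distance does not drop is taken from [10].

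**Lemma 3.4**

(1) *There is a critical set $\Lambda_0$ with $d_{n+1}\ge c\rho^2/4$ for all $n\in\Lambda_0$.*

(2) *Along any critical set $\Lambda$, the distances from $p$ to $x_n$, $y_n$, $v_n$ and $w_n$ tend to $\rho$, and $d_{n+1}-\langle h,J(w_n-p)\rangle\to0$. In particular, $\{n:n+1\in\Lambda\}$ is critical.*

(3) *If $\liminf_n\beta_n>0$, then $d_{n+1}-d_n\to0$ along any critical set.*

*Proof* (1) Let $s_n=\|x_n-p\|^2$ and $0<\varepsilon<\rho^2/2$. It suffices to find, for each such $\varepsilon$, infinitely many $n$ with $s_{n+1}>\rho^2-\varepsilon$ and $d_{n+1}\ge c\rho^2/4$. If there were only finitely many, (3.6) would give

$$(s_{n+1}-\rho^2+\varepsilon)^+\le(1-c\alpha_n)(s_n-\rho^2+\varepsilon)^+$$

for all large $n$. Since $\sum\alpha_n=\infty$, we would get $\limsup_ns_n\le\rho^2-\varepsilon$, which is false.

(2), (3) We have $\|w_n-p\|\le\|x_n-p\|\le\rho+o(1)$. Since $\limsup_n\beta_n<1$, (3.5) forces $\|w_n-p\|\to\rho$ along $\Lambda$. Then (3.4) gives the other three limits. With $j_n=J(x_{n+1}-p)$, (3.5) also gives

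$$\beta_n\langle x_n-p,j_n\rangle+(1-\beta_n)\langle w_n-p,j_n\rangle\to\rho^2\quad\text{along }\Lambda.$$

Each of the two pairings is at most $\rho^2+o(1)$. Hence the second tends to $\rho^2$, and so does the first if $\liminf_n\beta_n>0$. Apply Lemma 2.1(3). □

The substitute for (1.3) concerns the functions

$$g_n(z)=\tfrac12\int\|T_tv_n-z\|^2\,d\mu_n(t),\quad z\in E.$$

By (2.6) and nonexpansiveness,

$$\tfrac12\|w_n-z\|^2\le g_n(z)\quad(z\in E),\qquad g_n(q)\le\tfrac12\|v_n-q\|^2\quad(q\in F(\Im)). \tag{3.7}$$

**Lemma 3.5** *For $s\in S$ and $z\in D$, we have $g_n(T_sz)\le g_n(z)+o(1)$ along any critical set.*

*Proof* If $X$ is stable, the functions $t\mapsto\|T_tv_n-T_sz\|^2$ form a bounded sequence in $X$. Left strong regularity then gives

$$g_n(T_sz)=\tfrac12\int\|T_sT_tv_n-T_sz\|^2d\mu_n(t)+o(1)\le g_n(z)+o(1).$$

Now let $E$ be uniformly convex, and let $n$ run through a critical set. The functions

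$$\zeta_n(t)=\|v_n-p\|\,\|w_n-p\|-\langle T_tv_n-p,J(w_n-p)\rangle$$

are nonnegative, and $\int\zeta_n\,d\mu_n\to0$ by Lemma 3.4(2). The vectors $T_tv_n-p$ and $w_n-p$ have norm at most $\|v_n-p\|$. Their sum has norm at least $\|v_n-p\|+\|w_n-p\|-\zeta_n(t)/\|w_n-p\|$.

By uniform convexity, for each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, $\zeta_n(t)<\delta$ implies $\|T_tv_n-w_n\|<\varepsilon$. Thus $\|T_tv_n-w_n\|\le\varepsilon+M_0\zeta_n(t)/\delta$, where $M_0=\sup_{n,t}\|T_tv_n-w_n\|$. It follows that

$$\int\|T_tv_n-w_n\|\,d\mu_n(t)\to0. \tag{3.8}$$

Testing against functionals of norm one, we obtain

$$\|T_sw_n-w_n\|\le\int\|T_sw_n-T_sT_tv_n\|\,d\mu_n(t)+\|l_s^*\mu_n-\mu_n\|_{X^*}\sup_t\|T_tv_n\|\to0.$$

By (3.8), $g_n(y)=\frac12\|w_n-y\|^2+o(1)$ for each $y\in E$. Since $\|w_n-T_sz\|\le\|w_n-z\|+o(1)$, the assertion follows. □

*Proof of Theorem 3.1* Suppose that $\rho>0$. We contradict (3.2) in each of the three cases.

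(I) *Case* (a). Let $\mathrm L$ be the limit along a free ultrafilter containing $\Lambda_0$, and consider the types

$$\Phi(z)=\tfrac12\mathrm L\|w_n-z\|^2,\qquad\Psi(z)=\mathrm L\,g_n(z).$$

By (3.7) and Lemma 3.4(2), $\Phi\le\Psi$ and $\Phi(p)=\Psi(p)=\rho^2/2$. By Lemma 3.5, $\Psi\in\mathcal L(\Im)$. But Lemmas 2.1 and 3.4 give

$$\Psi'(p;h)=\Phi'(p;h)=-\mathrm L\langle h,J(w_n-p)\rangle\le-c\rho^2/4,$$

contrary to (3.2).

(II) *A construction for cases* (b) *and* (c). Write $\Lambda_0=\{n_1<n_2<\cdots\}$. Repeated use of Lemma 3.4(2) and (3) shows that, for each fixed $k\ge0$,

$$\|x_{n_i-k}-p\|\to\rho\quad\text{and}\quad d_{n_i-k}-d_{n_i+1}\to0\qquad(i\to\infty).$$

After passing to a subsequence, we may assume that the blocks $\{n_i-i,\dots,n_i\}$ are disjoint subsets of $\mathbb N$ and that

$$\big|\|x_{n_i-k}-p\|-\rho\big|<1/i,\qquad d_{n_i-k}\ge c\rho^2/8\qquad(-1\le k\le i).$$

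The union $\Lambda$ of the blocks is critical. Let $\mathrm L$ now be a weak\* cluster point of the arithmetic averages over the blocks. For bounded real sequences, $\mathrm L(a_{n+1})=\mathrm L(a_n)$ and $\mathrm L(a_n)\le\limsup_{n\in\Lambda}a_n$. Define the types

$$\Phi(z)=\tfrac12\mathrm L\big[(1-\beta_n)\|x_n-z\|^2\big],\qquad\Psi(z)=\mathrm L\big[(1-\beta_n)g_n(z)\big].$$

Lemma 3.5 gives $\Psi\in\mathcal L(\Im)$. Since $\limsup_n\beta_n<1$,

$$\Phi'(p;h)=-\mathrm L\big[(1-\beta_n)d_n\big]<0. \tag{3.9}$$

For $z\in E$, (3.5) and (3.7) give

$$\tfrac12\|x_{n+1}-z\|^2\le\tfrac12\beta_n\|x_n-z\|^2+(1-\beta_n)g_n(z)+o(1).$$

Applying $\mathrm L$ and using its shift invariance, we obtain

$$\Phi\le\Psi\quad\text{on }E. \tag{3.10}$$

(III) *Case* (b). All limits in this step are taken along $\Lambda$. By (3.4), Lemma 3.4(2) and $\liminf_n\gamma_n>0$, we have $\|W_nG_nx_n-p\|\to\rho$. Hence also $\|G_nx_n-p\|\to\rho$. Apply (SN) to $\{G_n\}$ at the points $x_n$, and to $\{W_n\}$ at the points $G_nx_n$ and $y_n$. This yields

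$$Gx_n-x_n\to0,\qquad Wx_n-x_n\to0,\qquad W_nG_nx_n-x_n\to0,\qquad v_n-y_n\to0.$$

The first two relations give $\Phi\circ G\le\Phi$ and $\Phi\circ W\le\Phi$ on $D$. For every $q\in F(\Im)$, the last two give

$$\|v_n-q\|\le(1-\gamma_n)\|x_n-q\|+\gamma_n\|W_nG_nx_n-q\|+o(1)\le\|x_n-q\|+o(1).$$

By (3.7) and (3.10), therefore, $\Phi=\Psi$ on the whole of $F(\Im)$.

Let $z\in D$. We use the convexity of $\Phi$, then Lemma 2.1(2) at the point $Q_0z$, and then (2.2) for $\Psi\in\mathcal L(\Im)$:

$$\Phi(z)-\Phi(Q_0z)\ge\Phi'(Q_0z;z-Q_0z)=\Psi'(Q_0z;z-Q_0z)\ge0.$$

Thus $\Phi\in\mathcal L(\{Q_0,W,G\})$, and (3.9) contradicts (3.2).

(IV) *Case* (c). We have $v_n=V_nx_n$, where $V_n=W_n((1-\gamma_n)I+\gamma_nT_{\mu_n}W_nG_n)$ is nonexpansive. Let $q\in F(\Im)$. Since $W_nG_nq\to WGq\in F(\Im)$, also $T_{\mu_n}W_nG_nq\to WGq$. So $V_nq\to Vq\in F(\Im)$, and (3.7) gives

$$g_n(Vq)\le\tfrac12\|V_nx_n-Vq\|^2\le\tfrac12\|x_n-q\|^2+o(1).$$

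Together with (3.10), this shows that

$$\Psi(Vq)\le\Phi(q)\le\Psi(q),\quad\forall q\in F(\Im). \tag{3.11}$$

By (3.11) and (2.2), $\Psi(VQ_0z)\le\Psi(Q_0z)\le\Psi(z)$ for $z\in D$. Hence $\Psi\in\mathcal L(\mathcal T)$. Taking $q=p$ in (3.11) gives $\Phi(p)=\Psi(p)$. So $\Psi'(p;h)=\Phi'(p;h)<0$ by Lemma 2.1(2) and (3.9), contrary to (3.2).

Therefore $\rho=0$, that is, $x_n\to p$. By (3.4), $y_n\to p$ as well. □

**Corollary 3.1** *Let $E$ be uniformly smooth, or let it be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $D$, $\Im$, $X$ and $\{\mu_n\}$ be as in Section 2, with $F(\Im)\ne\emptyset$ and $X$ stable. Let $f:D\to D$ be a contraction, and let $\alpha_n,\beta_n\ge0$ satisfy $\alpha_n+\beta_n\le1$ and* (C3). *Then the sequence* (1.1) *converges strongly to the unique $p\in F(\Im)$ with $\langle f(p)-p,J(q-p)\rangle\le0$ for all $q\in F(\Im)$.*

*Proof* Lemma 2.3 gives (H). Apply case (a) of Theorem 3.1 with $A=I$, $\gamma=1$ and $\gamma_n=0$. □

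The corollary allows $\beta_n=0$. It applies, for example, to Cesàro means of finitely many commuting mappings, to Følner averages of countable amenable groups, and to the averages $\frac1{t_n}\int_0^{t_n}T_tx\,dt$ of a strongly continuous semigroup with any $t_n\to\infty$.

**Remark 3.1** Condition (C1) cannot be weakened. Suppose that (1.1) converges to a point of $F(\Im)$ whenever $f\equiv x_1$. If $x_1$ lies in a closed convex invariant set, then so do all iterates and their limit. Hence (H) holds.

For commutative $S$ and reflexive $E$, Bruck's theorem [23] gives (H) whenever bounded closed convex subsets of $E$ have the fixed point property for nonexpansive mappings. The recent preprint [24] asserts this property for every reflexive space. None of our proofs depends on it.

**Corollary 3.2** *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and let $D=E$. Let $\Im,X,\mu_n,f,A,\gamma,\alpha_n,\beta_n,\gamma_n$ be as in Theorem* 3.1, *with* (C2), (C3), *$\liminf_n\beta_n>0$ and $\liminf_n\gamma_n>0$. Let $W_n$ be the $W$-mappings of nonexpansive mappings $T_i:E\to E$. Let $M$ and $N$ be $m$-accretive, let $B:E\to E$ with $I-\kappa B$ nonexpansive, and suppose that*

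$$\mathcal F=F(\Im)\cap\bigcap_iF(T_i)\cap M^{-1}0\cap(N+B)^{-1}0\ne\emptyset.$$

*Put $G_n=R^N_{\delta_n}(I-\delta_nB)R^M_{r_n}$, where $\inf_nr_n>0$ and $0<\inf_n\delta_n\le\sup_n\delta_n<\kappa$. Assume that either*

(i) *$E$ is uniformly convex, or*

(ii) *$\{\gamma_n\}$ converges, $r_n\to r<\infty$, $\delta_n\to\delta$, and $F(\Im)$ is invariant under all $T_i$ and under $R^N_\delta(I-\delta B)R^M_r$.*

*Then* (1.4) *converges strongly to the solution of* (3.1).

*Proof* Lemma 2.3(1) gives (C1). Put $G=R^N_\delta(I-\delta B)R^M_r$, where $r=r_1$ and $\delta=\delta_1$ in case (i). By Lemma 2.4, (i) implies (C4)(b). Under (ii), the closed convex set $F(\Im)$ is invariant under each $W_n$, hence under $W$, and Lemma 2.4 gives (C4)(c). □

We do not know whether the invariance assumption in (ii) can be omitted.

Finally, let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $\theta:C\times C\to\mathbb R$ satisfy conditions (E1)–(E4) of [9]. That is, $\theta$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Put $\Theta(z,y)=\theta(z,y)+\varphi(y)-\varphi(z)$ and, for $B:C\to H$,

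$$\Omega=\{z\in C:\Theta(z,y)\ge0\ \forall y\in C\},\qquad VI(C,B)=\{z\in C:\langle Bz,y-z\rangle\ge0\ \forall y\in C\}.$$

**Corollary 3.3** *Let $D=E=H$, and let $\Im,X,\mu_n,A,\gamma,\alpha_n,\beta_n,\gamma_n$ be as in Theorem* 3.1, *with* (C3), *$\liminf_n\beta_n>0$ and $\liminf_n\gamma_n>0$. The space $X$ need not be stable. Let $f:C\to H$ be $\alpha$-Lipschitz with $\gamma\alpha<\bar\gamma$, let $W_n$ be the $W$-mappings of nonexpansive mappings $T_i:C\to C$, and let $I-\kappa B$ be nonexpansive on $C$. Suppose that $\inf_nr_n>0$, $0<\inf_n\delta_n\le\sup_n\delta_n<\kappa$, and*

$$\mathcal F=F(\Im)\cap\bigcap_iF(T_i)\cap\Omega\cap VI(C,B)\ne\emptyset.$$

*Then, for every $x_1\in H$, the sequences defined by*

$$\begin{cases}z_n\in C,\quad\Theta(z_n,y)+\frac1{r_n}\langle z_n-x_n,y-z_n\rangle\ge0,\quad\forall y\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nT_{\mu_n}W_nP_C(I-\delta_nB)z_n,\\ x_{n+1}=\alpha_n\gamma f(W_nP_Cx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_{\mu_n}W_nP_Cy_n\end{cases} \tag{3.12}$$

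*all converge strongly to the solution of* (3.1).

*Proof* Define $Mz=\{\xi\in H:\Theta(z,y)\ge\langle\xi,y-z\rangle\ \forall y\in C\}$ for $z\in C$, and $Mz=\emptyset$ otherwise. Then $M$ is monotone and $M^{-1}0=\Omega$. The bifunction $\Theta$ also satisfies (E1)–(E4), so the first line of (3.12) is solvable for every $x_n\in H$ and $r_n>0$ [25]. That line says $(x_n-z_n)/r_n\in Mz_n$. Hence $M$ is $m$-accretive and $z_n=R^M_{r_n}x_n$.

The projection $P_C$ is the resolvent of the normal cone operator of $C$. By Lemma 2.4, case (b) of Theorem 3.1 applies with $W_nP_C$, $P_C(I-\delta_nB)R^M_{r_n}$ and $fP_C$ in place of $W_n$, $G_n$ and $f$. Condition (C1) holds by Lemma 2.3(1). Finally, $\|z_n-p\|\le\|x_n-p\|$. □

**Remark 3.2** We compare Corollary 3.3 with Theorem 3.1 of [9].

(1) The scheme (1.2) is defined only while $x_n$ and $y_n$ stay in $C$. In that case the two additional projections in (3.12) have no effect.

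(2) In [9], $\eta$ is skew-symmetric with $\|\eta(x,y)\|\le\lambda\|x-y\|$, the derivative $K'$ is $\nu$-Lipschitz, and $K$ is $\eta$-strongly convex with constant $\sigma\ge\lambda\nu$. These conditions give

$$\sigma\|x-y\|^2\le\langle K'(x)-K'(y),\eta(x,y)\rangle\le\lambda\nu\|x-y\|^2\le\sigma\|x-y\|^2.$$

So $\|K'(x)-K'(y)\|=\nu\|x-y\|$ and $\eta(x,y)=\frac\lambda\nu(K'(x)-K'(y))$. By polarization, $\langle K'(z)-K'(x),\eta(y,z)\rangle=\lambda\nu\langle z-x,y-z\rangle$. Thus the first lines of (1.2) and (3.12) agree after rescaling $r_n$. Since [9] also requires $K'$ to be weak-to-strong sequentially continuous, its hypotheses force closed bounded subsets of $C$ to be compact.

(3) The operator $B$ in [9] is $L$-Lipschitz and relaxed $(\xi,\nu)$-cocoercive, so $I-\kappa B$ is nonexpansive for $\kappa=2(\nu-\xi L^2)/L^2$ [9, Lemma 3.2]. The statement in [9] lets $\delta_n$ approach $0$ or equal $\kappa$, but both possibilities must be excluded. Take $H=C=\mathbb R$, $A=B=T_i=I$, $\kappa=2$, $\theta=\varphi=0$, $\gamma=1$, $f\equiv x_1=1$ and $\Im=\{I,|\cdot|\}$, with $T_{\mu_n}=|\cdot|$. Then $\mathcal F=\{0\}$. However, $x_n=1$ for all $n$ if $\delta_n=2$, and $x_n\to1$ if $\delta_n=\alpha_n^2>0$.

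With this correction, Corollary 3.3 contains Kim's theorem. It needs neither $T_i(F(\Im)\cap\Omega)\subset F(\Im)$, nor $\bar\gamma<\alpha\gamma+1$, nor any of the four conditions on consecutive differences.

**Example 3.1** Let $Y$ be $\mathbb R^2$ with the norm whose unit ball is the sum of the segment $[-1,1]\times\{0\}$ and the Euclidean unit disc. This norm is uniformly smooth, and $\|(a,b)\|\ge|b|$ with equality when $|a|\le|b|$.

(1) The mapping $T(a,b)=(|b|,-b)$ is nonexpansive, and $F(T)=\{0\}$. The Cesàro means of the orbit of $(1,1)$ converge to $(1,0)$, whereas $T(1,0)=0$. So (1.3) fails. It fails in the same way when $T$ acts coordinatewise on $\ell^2(Y)$. That space is uniformly smooth, but it is not strictly convex and its balls are not compact. Corollary 3.1 applies there.

(2) The mappings $T_\pm(a,b)=(\pm b,b)$ are nonexpansive and form a semigroup whose only common fixed point is $0$. All their averages, and all $W$-mappings built from them, preserve the second coordinate. With $A=I$, $\gamma=1$ and $f\equiv x_1=(0,1)$, the iterates therefore cannot converge to $0$. Thus for this semigroup, which is not left amenable, no sequence of means yields the conclusion of Corollary 3.1. Taking instead $\Im=\{I\}$, $M=N=B=0$, $T_1=T_+$ and $T_i=T_-$ for $i\ge2$ shows that strict convexity cannot be omitted from Corollary 3.2.
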